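# A sharp contamination threshold for trimmed cross-validation in robust kernel regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study bandwidth selectors for Huber kernel regression that discard the largest 100q% of the cross-validation residuals. We assume an equally spaced design, a slowly shrinking bandwidth range and independent symmetric errors with a Lipschitz density. We find the exact proportion of randomly positioned outliers that a regular monotone criterion of this kind can withstand. Above the threshold, one error law makes every such criterion choose the asymptotically worst bandwidth. Below it, an explicit criterion chooses the asymptotically best one. For normal inliers the threshold exceeds q only when q < 0.1736…. The trimmed sum of Zhao and Ma (2016) withstands no positive proportion, whatever q is.

## 1. Introduction

A kernel M-estimator with a bounded monotone score keeps its usual rate of convergence under symmetric contamination of the errors, provided that its bandwidth is well chosen (Härdle and Gasser, 1984; Hall and Jones, 1990). Least squares cross-validation is asymptotically optimal under moment conditions (Härdle and Marron, 1985), but it is sensitive to outliers. Robust versions were proposed by Leung et al. (1993) and Wang and Scott (1994). Leung (2005) found that the large sample behavior of the selected bandwidth hardly depends on how the loss discounts extreme residuals. Zheng and Yang (1998) proved consistency for a selector based on the median residual.

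Zhao and Ma (2016) proposed a fully automatic estimator. To resist a proportion $q$ of outliers, it drops the largest $100q\%$ of the absolute leave-one-out residuals and minimizes the sum of the rest. The authors state that any $q\in(0,1)$ can be handled. Their theorems concern deterministic tuning parameters, so they leave open how much contamination this selector tolerates, and how much a better criterion of the same kind could tolerate.

The location problem suggests that there is a limit. Freedman and Diaconis (1982) showed that nonconvex M-estimators can be inconsistent under symmetric multimodal errors. Collins (1976) studied scores that vanish outside a fixed interval. Such scores carry no information once contamination has filled the normal density up to a flat top on that interval. Our least favorable density is a convex perturbation of this flat top, and our threshold comes from the same mass balance, with the interval determined by $q$. We know of no corresponding lower bound or attainment result for bandwidth selection.

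Under the conditions of Section 3, we obtain an explicit threshold $\gamma^*(q)$ for the proportion of randomly positioned symmetric outliers. The lower bound covers all criteria that satisfy a quantitative monotonicity condition. They need not be additive or differentiable, and they may be chosen after seeing the data. A parabolic taper of the absolute loss attains the threshold. The threshold decreases in $q$, so trimming more lowers the tolerance. We also show that the tolerance is zero for the trimmed sum itself, and for all these criteria when the outliers may occupy fixed positions.

## 2. Trimmed criteria and implementation

Let $Y_i=m_i+\epsilon_i$ for $i=1,\dots,n$, where $m_i=m(x_i)$ and $x_i=(i-1/2)/n$. Put

$$w_{ij}=\frac1h\int_{(j-1)/n}^{j/n}K\Big(\frac{x_i-u}{h}\Big)du,\qquad \psi_k(s)=\max\{-k,\min(s,k)\}.$$

The estimate $\widehat m_i=\widehat m_i(h,k)$ solves $\sum_j w_{ij}\psi_k(Y_j-\widehat m_i)=0$. The leave-one-out estimate $\widehat m_{-i}$ solves the same equation without the term $j=i$. We measure accuracy by

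$$A(h,k)=n^{-1}\sum_{i=1}^n(\widehat m_i-m_i)^2 .$$

Fix $q\in(0,1)$ and let $M=\lfloor n(1-q)\rfloor$. Let $r_{(1)}\le\dots\le r_{(n)}$ be the ordered values of $|Y_i-\widehat m_{-i}|$, and let $r(h,k)=(r_{(1)},\dots,r_{(M)})$ be the retained ones. At each $k$, a trimmed selector minimizes $T\{r(h,k)\}$ over $h$. The function $T$ may depend on $n$, on $k$ and on the data, but not on $h$. Zhao and Ma (2016) use

$$T_{\rm sum}(r)=n^{-1}\sum_{j\le M}r_{(j)}. \tag{1}$$

We call $T$ a *regular monotone criterion* if, under each model considered below, there are constants $c_T,C_T>0$ such that, with probability tending to one,

$$r'\le(1-v)\,r(h,k)+u\quad\Longrightarrow\quad T(r')\le T\{r(h,k)\}-c_Tv+C_Tu \tag{2}$$

for all candidate $(h,k)$, all ordered nonnegative vectors $r'$, all $v\in[0,1]$ and all $u\ge0$. The first inequality is coordinatewise. In words, shrinking all retained residuals improves the criterion, and a small perturbation cannot worsen it much. Examples are (1), the trimmed root mean square, and $r_{(\lfloor pn\rfloor)}$ for fixed $0<p\le1-q$.

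The criterion that attains the threshold uses the tapered loss

$$\rho_t(s)=\int_0^t\min(|s|,u)\,du=\begin{cases}t|s|-s^2/2,&|s|\le t,\\ t^2/2,&|s|>t.\end{cases}$$

It changes only the bandwidth step of the original algorithm.

1. Choose an initial $k$.
2. At the current $k$:
   (a) compute $r(h,k)$ for each candidate $h$, and set $\widehat t=\inf_h r_{(M)}(h,k)$;
   (b) choose $h$ to minimize
   $$T_{\rm tap}(r)=n^{-1}\sum_{j\le M}\rho_{\widehat t}\,(r_{(j)}). \tag{3}$$
3. Update $k$ by the rule
   $$\#\{i:|Y_i-\widehat m_i|<k\}=\lceil n(1-q)\rceil. \tag{4}$$
4. Return to step 2 until $(h,k)$ no longer changes.

Criterion (3) also satisfies (2); see Appendix A.1. Rule (4) follows Zhao and Ma's description of a band of width $2k$ around the fitted curve. Theorems 1–4 are uniform over compact sets of $k$ and do not depend on this rule.

## 3. Asymptotic properties

We use the following conditions.

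- **C1** $K$ is a symmetric Lipschitz probability density that is positive on $(-1,1)$ and zero elsewhere.
- **C2** $m$ is twice continuously differentiable on $[0,1]$, and $m''$ is not identically zero.
- **C3** The errors are independent with a common symmetric, positive, Lipschitz density $f$.
- **C4** $h$ ranges over $\mathcal H_n=[n^{-1/2},\bar h_n]$, where $\bar h_n\to0$ and $\bar h_n\ge n^{-1/20}$ for large $n$. The parameter $k$ ranges over a fixed compact interval $\mathcal K\subset(0,\infty)$.

The quartic kernel satisfies C1. No moments are required in C3. In C4 the upper end may tend to zero arbitrarily slowly. We write $\tau$ for the solution of $P(|\epsilon|\le\tau)=1-q$.

A criterion is *asymptotically best* if $A(\widehat h,k)/\inf_{\mathcal H_n}A(h,k)\to1$ in probability, uniformly over $k\in\mathcal K$ and over its minimizers $\widehat h$. It is *asymptotically worst* if the same holds with the supremum in place of the infimum. The two cases are far apart. By Lemma 2 below, the infimum is $O_p(n^{-3/4})$, and it is $O_p(n^{-4/5})$ if $m'(0)=m'(1)=0$. The supremum is at least of order $\bar h_n^4$.

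Let the inlier density $f_0$ be symmetric, positive, Lipschitz and strictly decreasing on $(0,\infty)$, and put $S_0(t)=\int_{|y|>t}f_0$. For $0<\gamma<1$, let $\mathcal F_\gamma$ be the set of symmetric Lipschitz densities $f\ge(1-\gamma)f_0$. These are the error laws with a proportion $\gamma$ of randomly positioned symmetric outliers. Let $\tau_q$ be the unique positive solution of $(1-q)S_0(t)=2q\,t f_0(0)$, and define

$$\gamma^*(q)=1-\frac{1-q}{2\tau_qf_0(0)}=1-\frac1{2\tau_qf_0(0)+S_0(\tau_q)}. \tag{5}$$

As $q$ increases from 0 to 1, $\tau_q$ decreases from $\infty$ to 0, and $\gamma^*(q)$ decreases strictly from 1 to 0. Put $e_n=n^{-1/4}(\log n)^{1/2}$. All proofs are in Appendix A.

**Theorem 1.** *Assume* C1, C2 *and* C4, *and let $\gamma>\gamma^*(q)$. There is a density $f\in\mathcal F_\gamma$, depending only on $f_0$, $q$ and $\gamma$, such that the following hold under* C3.

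*(a) There are constants $c,C>0$ such that, with probability tending to one,*

$$r(h',k)\le\big[1-c\{A(h',k)-A(h,k)\}\big]\,r(h,k)+Ce_n \tag{6}$$

*for all $k\in\mathcal K$ and all $h,h'\in\mathcal H_n$ with $A(h',k)\ge A(h,k)$.*

*(b) Every regular monotone criterion is asymptotically worst.*

By part (a), a worse fit makes all retained order statistics smaller at once, up to an error of order $e_n$. This is why no reweighting of them can help. The next result shows that the bound is exact.

**Theorem 2.** *Assume* C1–C4, *and let $\gamma<\gamma^*(q)$. For every $f\in\mathcal F_\gamma$, the criterion $T_{\rm tap}$ is asymptotically best.*

The criterion uses no knowledge of $f_0$, of its scale or of $\gamma$. Setting $\gamma=q$ in the two theorems tells us when trimming a proportion $q$ can protect against a proportion $q$ of outliers.

**Corollary 1.** *Assume* C1–C4. *Put $s_0=S_0[1/\{2f_0(0)\}]$ and $q^*=s_0/(1+s_0)$. If $q<q^*$, then $T_{\rm tap}$ is asymptotically best for every $f\in\mathcal F_q$. If $q>q^*$, then some $f\in\mathcal F_q$ makes every regular monotone criterion asymptotically worst. Always $q^*<1/2$, and $q^*=0.1736\ldots$ for normal $f_0$.*

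We next determine the behavior of the trimmed sum.

**Theorem 3.** *Under* C1–C4, *the criterion $T_{\rm sum}$ is asymptotically best if $f(0)>f(\tau)$ and asymptotically worst if $f(0)<f(\tau)$. For all $q,\gamma\in(0,1)$, the second case occurs for some $f\in\mathcal F_\gamma$.*

The trimmed sum compares $f(0)$ with the density at the single point $\tau$, which very little contamination can raise. The tapered criterion compares $f(0)$ with the average of $f$ over $[-\tau,\tau]$.

Zhao and Ma (2016) also consider outliers at fixed positions. In that model no positive threshold remains.

**Theorem 4.** *Assume* C1, C2 *and* C4. *Let $q,\gamma\in(0,1)$, and let $m$ be constant on $[\gamma/2,1]$. There is a symmetric, positive, Lipschitz density $g$ with the following property. If the errors are independent, with density $g$ for $x_i\le\gamma$ and $f_0$ for $x_i>\gamma$, then every regular monotone criterion is asymptotically worst.*

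The last result covers the data-driven $k$ and a bandwidth range that does not shrink.

**Theorem 5.** *Assume* C1–C3, *and let $\mathcal H_n$ and $\mathcal K$ be as in* C4.

*(a) Uniformly over pairs $(h,k)\in\mathcal H_n\times(0,\infty)$ that satisfy* (4), *$k\to\tau$ in probability.*

*(b) Suppose $f(0)<f(\tau)$. Consider pairs $(h,k)$ such that $h$ minimizes $T_{\rm sum}$ over $[n^{-1/2},1]$ at $k$, and either $k\in\mathcal K$ or* (4) *holds. For every sequence $a_n\to0$, the probability that some such pair has $A(h,k)\le a_n$ tends to zero.*

By part (a), Theorems 1–3 apply to every fixed point of the algorithm. By part (b) and Theorem 3, for every $q$ an arbitrarily small symmetric contamination can make the estimator tuned by (1) inconsistent.

## 4. Numerical values

Table 1 evaluates (5) for standard normal inliers. The threshold does not depend on the inlier scale.

**Table 1.** Contamination threshold when a proportion $q$ of the residuals is discarded.

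| $q$ | 0.01 | 0.05 | 0.10 | 0.174 | 0.20 | 0.50 |
|---|---|---|---|---|---|---|
| $\tau_q$ | 2.35 | 1.78 | 1.50 | 1.25 | 1.18 | 0.65 |
| $\gamma^*(q)$ | 0.471 | 0.332 | 0.249 | 0.174 | 0.153 | 0.033 |

The fourth column is $q=q^*$, rounded. Zhao and Ma (2016) work with 50% outliers in their simulations and 20% in their wind power data, and both proportions exceed $q^*$. Their good simulation results with randomly positioned outliers are in line with Theorem 3, because a mixture of centered normal and Cauchy densities is strictly unimodal.

## 5. Discussion

The obstruction comes from discarding residuals. Formula (12) below, with the loss $|s|$, shows that the untrimmed absolute criterion of Wang and Scott (1994) is asymptotically best for every density in C3. If trimming is wanted, the taper gives it the largest possible tolerance among regular monotone criteria.

We have not treated the boundary case $\gamma=\gamma^*(q)$, criteria that violate (2), or convergence of the iteration in Section 2. Theorem 2 holds for each fixed $f$ and uses $\bar h_n\to0$. It does not assert uniformity over $\mathcal F_\gamma$ or optimality over a range that does not shrink.

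## Appendix A. Proofs

### A.1. Three lemmas

The letters $c$ and $C$ denote positive constants that do not depend on $n,i,l,h,k$, and $n$ is large. Put $s_h=\{\log n/(nh)\}^{1/2}\le e_n$. Let $W_{ii}=0$ and $W_{ij}=w_{ij}/\sum_{j'\ne i}w_{ij'}$ for $j\ne i$. The denominator is at least $1/3$, so

$$\sum_jW_{ij}=1,\qquad 0\le W_{ij}\le \frac{C}{nh},\qquad W_{ij}=0\ \text{ if }|i-j|>2nh. \tag{7}$$

Each $W_{ij}$ is Lipschitz in $h$ with constant $Cn$.

We obtain uniformity from a grid of mesh $n^{-4}$ in the continuous parameters. The grid has polynomially many points, so a union bound costs a factor $C(\log n)^{1/2}$ in a sub-Gaussian inequality. The weighted sums below are Lipschitz in the parameters with constant $Cn^2$, so leaving the grid costs $O(n^{-2})$. This is smaller than every bound we use. Inequalities between random quantities hold simultaneously for all indices and parameters, with probability tending to one.

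Let $L=\lceil\log_2n\rceil$. For $0\le l\le L$, with congruences taken modulo $2^l$, define

$$H_i^l(d)=\sum_{j\not\equiv i}W_{ij}\psi_k(\epsilon_j+m_j-m_i-d)+\sum_{j\equiv i}W_{ij}E\psi_k(\epsilon_j+m_j-m_i-d).$$

This function is continuous and nonincreasing, with limits $\pm k$. Let $\delta_i^l$ be its smallest zero. Then $\theta_i=\delta_i^0$ is deterministic, and $H_i^L(d)=0$ is the equation for $\delta_i=\widehat m_{-i}-m_i$.

**Lemma 1.** *Assume* C1, C2 *and* C4. *Let the errors be independent, each having one of two fixed symmetric, positive, Lipschitz densities. With probability tending to one, $\delta_i=\delta_i^L$ is the only zero of $H_i^L$, and*

$$|\theta_i|\le Ch,\qquad|\delta_i-\delta_i^l|\le C2^{-l/2}s_h,\qquad|\widehat m_i-\widehat m_{-i}|\le C/(nh). \tag{8}$$

*Moving $(h,k)$ by $u=O(n^{-4})$ changes $\delta_i$ by at most $Cn^2u$.*

**Proof.** Each function $u\mapsto E\psi_k(\epsilon_j+u)$ is odd and strictly increasing, and $|m_j-m_i|\le Ch$ when $W_{ij}>0$. Hence $|\theta_i|\le Ch$.

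Let $k_1=\min\mathcal K$. At most $4nh/2^l$ indices $j\equiv i$ have $W_{ij}>0$, so their squared weights sum to at most $C2^{-l}/(nh)$. Hoeffding's inequality gives

$$\sup_{|d|\le k_1}|H_i^l(d)-H_i^L(d)|\le C2^{-l/2}s_h,\qquad\sum_jW_{ij}I(|\epsilon_j|\le k_1/2)\ge c.$$

By the second bound, $H_i^L$ has slope at most $-c$ on $[-k_1/4,k_1/4]$. The first bound with $l=0$ gives $|H_i^L(\theta_i)|\le Cs_h$. Therefore $H_i^L$ has a unique zero, and it lies within $Cs_h$ of $\theta_i$.

Now take any continuous nonincreasing function that is within $\zeta=o(1)$ of $H_i^L$ on $[-k_1/4,k_1/4]$. It is positive at $\delta_i-2\zeta/c$ and negative at $\delta_i+2\zeta/c$, so its zeros lie between these points. Apply this to $H_i^l$, to the equation that includes $j=i$, and to the equation at the moved $(h,k)$. ∎

In particular, $\max_i|\delta_i|\to0$ uniformly. So every quantile of the absolute residuals, at a fixed level in $(0,1)$, converges uniformly to a positive limit. This verifies (2) for the three examples that follow it, since each satisfies $T(r')\le(1-v)T(r)+u$ and is bounded away from zero. For (3), the bounds $0\le\rho_t'(s)=(t-s)_+\le t$ for $s>0$ give

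$$T_{\rm tap}(r')\le T_{\rm tap}(r)-v\,n^{-1}\sum_{j\le M}r_{(j)}(\widehat t-r_{(j)})_++\widehat t\,u.$$

Here $\widehat t$ converges to a positive constant, and a positive fraction of the residuals lies in $[\widehat t/4,\widehat t/2]$. Thus (2) holds.

**Lemma 2.** *Under* C1–C4 *there is a deterministic $R=R(h,k)$ such that $A(h,k)$ and $n^{-1}\sum_i\delta_i^2$ both equal $R\{1+o_p(1)\}$ uniformly, and*

$$c\{h^4+(nh)^{-1}\}\le R\le C\{h^3+(nh)^{-1}\}. \tag{9}$$

*If $m'(0)=m'(1)=0$, then $h^3$ may be replaced by $h^4$.*

**Proof.** Let $\lambda_k(u)=E\psi_k(\epsilon+u)$ and $\mu_k=\lambda_k'(0)=P(|\epsilon|<k)$. Since $\lambda_k''(u)=f(k+u)-f(k-u)=O(|u|)$,

$$\lambda_k(u)=\mu_ku+O(|u|^3). \tag{10}$$

Put $b_i=\sum_jW_{ij}(m_j-m_i)$ and $\xi_j=\psi_k(\epsilon_j)/\mu_k$, and define

$$R=n^{-1}E\|b+W\xi\|^2=n^{-1}\sum_ib_i^2+\operatorname{var}(\xi_1)\,n^{-1}\sum_{i,j}W_{ij}^2.$$

By (7), the second term is of exact order $(nh)^{-1}$. For $2h\le x_i\le1-2h$ the weights are symmetric about $i$, so $b_i=O(h^2)$. For the other $O(nh)$ indices, $b_i=O(h)$, and $b_i=O(h^2)$ if $m'(0)=m'(1)=0$. Also by (7), $\sum_jW_{ij}(x_j-x_i)^2\ge ch^2$. Hence $|b_i|\ge ch^2$ on a compact interior interval where $m''$ does not vanish. This proves (9), which implies $R\ge cn^{-4/5}$.

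Write $u_j=m_j-m_i-d$. For $|d|\le k_1$, Hoeffding's inequality gives

$$\Big|\sum_jW_{ij}\{\psi_k(\epsilon_j+u_j)-\psi_k(\epsilon_j)-\lambda_k(u_j)\}\Big|\le C(h+|d|)s_h .$$

Take $d=\delta_i$ and use (8) and (10). We obtain

$$\delta_i=b_i+(W\xi)_i+O\{(h+s_h)s_h+(h+s_h)^3\}.$$

The remainder is $o(R^{1/2})$, because $hs_h\le(\log n/n)^{1/2}$, $s_h^2=o\{(nh)^{-1/2}\}$ and $h^3=o(h^2)$. The difference $\widehat m_i-\widehat m_{-i}$ is also $o(R^{1/2})$.

We use the following inequality of Talagrand (1996). A convex function of independent variables in $[-1,1]$, with Euclidean Lipschitz constant $\sigma$, differs from its median by $u$ or more with probability at most $4\exp\{-u^2/(16\sigma^2)\}$. The row and column sums of $W$ are bounded, so its operator norm is bounded. The $\xi_j$ are bounded as well. Therefore

$$\big|\,\|b+W\xi\|-(nR)^{1/2}\big|\le C(\log n)^{1/2}$$

uniformly. Since $nR\ge cn^{1/5}$, the lemma follows. ∎

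The next lemma handles the dependence among the leave-one-out residuals for losses that are only Lipschitz. The dyadic telescoping is adapted from stability arguments of Feldman and Vondrák (2019) and Bousquet et al. (2020). We use residue classes because each class meets a kernel window in few points.

**Lemma 3.** *Assume* C1–C4. *Let $\ell_t(s)$ be jointly Lipschitz in $s\in\mathbb R$ and in $t$ from a compact interval. Put $\Lambda_t(d)=E\{\ell_t(\epsilon-d)-\ell_t(\epsilon)\}$. Uniformly in $(h,k,t)$,*

$$n^{-1}\sum_i\{\ell_t(\epsilon_i-\delta_i)-\ell_t(\epsilon_i)-\Lambda_t(\delta_i)\}=O_p\{(\log n)^2(R/n)^{1/2}\}=o_p(R). \tag{11}$$

**Proof.** By Lemma 1 it suffices to work on the grid. Let $g_i(d)=\ell_t(\epsilon_i-d)-\ell_t(\epsilon_i)-\Lambda_t(d)$. This function is Lipschitz, vanishes at zero and has mean zero for each fixed $d$. Write

$$\sum_ig_i(\delta_i)=\sum_ig_i(\theta_i)+\sum_{l=1}^L\sum_i\{g_i(\delta_i^l)-g_i(\delta_i^{l-1})\}.$$

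By Hoeffding's inequality, the first sum on the right is at most $C(\log n\sum_i\theta_i^2)^{1/2}$ in absolute value. Lemmas 1 and 2 give $\sum_i\theta_i^2\le2\sum_i\delta_i^2+Cns_h^2\le CnR\log n$.

Fix $l\ge1$ and a residue class modulo $2^l$. It has at most $3n/2^l$ members. For $i$ in the class, both $\delta_i^l$ and $\delta_i^{l-1}$ depend only on errors outside the class. Given those errors, the variables

$$\{g_i(\delta_i^l)-g_i(\delta_i^{l-1})\}\,I\big(|\delta_i^l-\delta_i^{l-1}|\le C_12^{-l/2}s_h\big)$$

in the class are independent, centered and bounded by $C2^{-l/2}s_h$. For a large enough constant $C_1$, all the indicators equal one on the event of Lemma 1. Apply Hoeffding's inequality conditionally, with a union bound over levels, classes and grid points. Each class sum is then bounded in absolute value by

$$C2^{-l/2}s_h\,(2^{-l}n\log n)^{1/2}.$$

There are at most $2^l$ classes, so each level contributes at most $Cs_h(n\log n)^{1/2}$. Summing over the $L$ levels and using $s_h^2\le CR\log n$ gives the first equality in (11). The second follows from $R\ge cn^{-4/5}$. ∎

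Suppose in addition that $\ell_t$ is even, that $\tau$ is interior to the range of $t$, and that $\Lambda_t''(d)$ is jointly continuous. Then $\Lambda_t(0)=\Lambda_t'(0)=0$. Let $t=t(h,k)$ be any random value that converges to $\tau$ uniformly in probability. Taylor's formula and Lemmas 1–3 give, uniformly,

$$n^{-1}\sum_i\{\ell_t(\epsilon_i-\delta_i)-\ell_t(\epsilon_i)\}=\{\tfrac12\Lambda_\tau''(0)+o_p(1)\}A(h,k). \tag{12}$$

Direct differentiation gives

$$\Lambda_t''(d)=\begin{cases}2f(d),&\ell_t(s)=|s|,\\ 2f(d)-f(d+t)-f(d-t),&\ell_t(s)=\min(|s|,t),\\ 2tf(d)-P(|\epsilon-d|\le t),&\ell_t=\rho_t.\end{cases} \tag{13}$$

### A.2. Proof of Theorem 1

Put $p=1-\gamma$ and $p^*=1-\gamma^*(q)$. By (5) and the definition of $\tau_q$,

$$2p^*\tau_qf_0(0)=1-q,\qquad p^*S_0(\tau_q)=q. \tag{14}$$

*The density.* Let $\alpha=pf_0(0)$. Since $p<p^*$, the number $t_0=(1-q)/(2\alpha)$ exceeds $\tau_q$, and $pS_0(t_0)<q$. For $\beta>0$, define $\tau$ by $\int_{-\tau}^{\tau}(\alpha+\beta y^2)dy=1-q$. As $\beta\to0$ we have $\tau\to t_0$, so we can fix $\beta$ with $pS_0(\tau)<q$.

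Let $\chi$ be a smooth even function with values in $[0,1]$ that equals one on $|y|\le\tau+2\eta$ and zero on $|y|\ge\tau+3\eta$. The function

$$\chi(y)(\alpha+\beta y^2)+\{1-\chi(y)\}pf_0(y)$$

is at least $pf_0$. As $\eta\to0$, its integral tends to $1-q+pS_0(\tau)<1$. Fix $\eta$ so that the integral is below one, and put the missing mass in two smooth symmetric bumps outside $[-\tau-3\eta,\tau+3\eta]$. This defines $f\in\mathcal F_\gamma$, with $P(|\epsilon|\le\tau)=1-q$.

*The retained residuals.* Let $t_1=\tau+\eta$, $G_n(t)=n^{-1}\sum_iP(|\epsilon_i|\le t)$ and $D=n^{-1}\sum_i\theta_i^2$. Since $\max_i|\theta_i|\to0$, integrating the quadratic gives the exact identity

$$n^{-1}\sum_iP(|\epsilon_i-\theta_i|\le t)=G_n(t)+2\beta tD,\qquad0\le t\le t_1. \tag{15}$$

Moreover,

$$G_n(t_1)\ge1-q+c,\qquad c\le G_n'\le C\ \text{ on }[0,t_1]. \tag{16}$$

For $0\le u\le1-q$ and $0\le z\le1$, let $Q(u,z)$ be the solution $t$ of $G_n(t)+2\beta tz=u$. By (16), $Q\le t_1-c$, and

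$$-C\le\frac{\partial Q}{\partial z}=-\frac{2\beta Q}{G_n'(Q)+2\beta z}\le-cQ. \tag{17}$$

The variables $|\epsilon_i-\theta_i|$ are independent. By Hoeffding's inequality and monotonicity in $t$, their empirical distribution function is within $C(\log n/n)^{1/2}$ of (15) on $[0,t_1]$, for all $(h,k)$ in the grid. By (16), their $j$th order statistic is then within $C(\log n/n)^{1/2}$ of $Q(j/n,D)$ for every $j\le M$.

By (8), replacing $\theta_i$ by $\delta_i$ moves each order statistic by at most $Ce_n$, and $|D-A(h,k)|\le Ce_n$. Using (17), and Lemma 1 to leave the grid, we get

$$\max_{j\le M}\big|r_{(j)}(h,k)-Q\{j/n,A(h,k)\}\big|\le Ce_n$$

for all $(h,k)$. Here $A(h,k)\le1$ by (8). For $0\le z\le z'\le1$, (17) gives

$$Q(u,z')\le e^{-c(z'-z)}Q(u,z)\le\{1-c'(z'-z)\}Q(u,z)$$

with $c'=1-e^{-c}$. The last two displays prove (6).

*The selector.* Let $\widehat h$ minimize $T$, and let $\Delta=A(h',k)-A(\widehat h,k)\ge0$. By (6) and (2),

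$$0\le T\{r(h',k)\}-T\{r(\widehat h,k)\}\le-c\Delta+Ce_n.$$

Hence $A(\widehat h,k)\ge\sup_hA(h,k)-Ce_n$. By Lemma 2 and C4, the supremum is at least $c\bar h_n^4\ge cn^{-1/5}$. Since $e_n=o(n^{-1/5})$, part (b) follows. ∎

### A.3. Proofs of Theorem 2 and Corollary 1

Now $p=1-\gamma>p^*$. For $f\in\mathcal F_\gamma$ we have $q=P(|\epsilon|>\tau)\ge pS_0(\tau)$. By (14), this forces $\tau>\tau_q$. Therefore

$$\kappa:=2\tau f(0)-(1-q)>2\tau_qp^*f_0(0)-(1-q)=0.$$

By Lemma 1, $\widehat t\to\tau$ uniformly in $k$. At every $h$, all discarded residuals are at least $\widehat t$, so

$$T_{\rm tap}\{r(h,k)\}=n^{-1}\sum_{i=1}^n\rho_{\widehat t}\,(\epsilon_i-\delta_i)-(1-M/n)\,\widehat t^{\,2}/2.$$

By (12) and (13), this equals a term free of $h$ plus $\{\kappa/2+o_p(1)\}A(h,k)$, uniformly. Theorem 2 follows.

By (5), $\gamma^*(q)-q$ has the sign of $\tau_q-1/\{2f_0(0)\}$. The function $(1-q)S_0(t)-2qtf_0(0)$ is strictly decreasing and vanishes at $\tau_q$. So this sign is also that of $(1-q)s_0-q$, and hence that of $q^*-q$. Theorems 1 and 2 now give the two cases of Corollary 1. Finally, $s_0<1$, and for the normal density $s_0=2\{1-\Phi(\sqrt{\pi/2})\}\approx0.21009$. ∎

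### A.4. Proof of Theorem 3

For nonnegative numbers $z_1,\dots,z_n$,

$$\sum_{j\le M}z_{(j)}=\max_{t\ge0}\Big\{\sum_i\min(z_i,t)-(n-M)t\Big\},$$

and the maximum is attained at $t=z_{(M)}$. Let $nP_h(t)$ and $nP_0(t)$ denote the expression in braces for $z_i=|\epsilon_i-\delta_i|$ and for $z_i=|\epsilon_i|$. Let $t_h$ and $t_*$ be the corresponding $M$th order statistics. Both converge to $\tau$ uniformly, and

$$P_h(t_*)-P_0(t_*)\le T_{\rm sum}\{r(h,k)\}-P_0(t_*)\le P_h(t_h)-P_0(t_h).$$

By (12) and (13), both bounds equal $\{f(0)-f(\tau)+o_p(1)\}A(h,k)$ uniformly. The term $P_0(t_*)$ is free of $h$, so the first assertion follows.

For the second assertion, choose $\tau$ with $S_0(\tau)=q$. Take a smooth density $\omega$ supported in $[-1,1]$ with $\omega(0)>0$ and $\int_{-1}^0\omega=1-q$. For $0<\eta<\tau$, set

$$f(y)=(1-\gamma)f_0(y)+\frac{\gamma}{2\eta}\,\omega\Big(\frac{|y|-\tau}{\eta}\Big).$$

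Then $f\in\mathcal F_\gamma$, and $f$ gives mass $1-q$ to $[-\tau,\tau]$. For small $\eta$, $f(\tau)>f(0)$. ∎

### A.5. Proof of Theorem 4

Choose $t_1$ so large that $S_0(t_1)<q$ and $t_1/(t_1+1)>1-q$. Take $\alpha$ slightly below $1/\{2(t_1+1)\}$ and then $\beta>0$ small. The function $\alpha+\beta y^2$ has integral below one over $|y|\le t_1+1$ and above $1-q$ over $|y|\le t_1$. Extend it from $|y|\le t_1+1$ to a symmetric, positive, Lipschitz density $g$.

If $x_i>\gamma$, then $m$ is constant on the window of $x_i$, so $\theta_i=0$. All other errors have density $g$. Hence (15) and (16) hold. The argument of A.2 up to the bound $A(\widehat h,k)\ge\sup_hA(h,k)-Ce_n$ uses only these two facts and Lemma 1, so that bound holds here.

There is a compact interval inside $(0,\gamma/2)$ on which $m''$ does not vanish. The windows of its points contain only errors with density $g$. Applying (10) to $H_i^0(\theta_i)=0$ gives $\theta_i=b_i+O(h^3)$ there, and $|b_i|\ge ch^2$ as in Lemma 2. Thus $D\ge ch^4$ and $A(\bar h_n,k)\ge c\bar h_n^4-Ce_n$. Since $e_n=o(\bar h_n^4)$, the criterion is asymptotically worst. ∎

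### A.6. Proof of Theorem 5

(a) Consider the empirical distribution function of the $Y_j-m_i$, with weights proportional to $w_{ij}$. By Hoeffding's inequality and $|m_j-m_i|\le Ch$, it is within $o_p(1)$ of the distribution function of $\epsilon$ in supremum norm, uniformly in $i$ and $h\in\mathcal H_n$. The total variation of $\psi_k$ is $2k$. So the normalized estimating function at $m_i+d$ equals $\lambda_k(-d)+k\,o_p(1)$, uniformly in $d$ and $k>0$.

Fix $\eta\in(0,1)$. The function $k\mapsto k^{-1}\lambda_k\{\eta(1+k)\}$ is continuous and positive, with positive limits at $0$ and $\infty$. It is therefore bounded away from zero. Hence $\max_i|\widehat m_i-m_i|\le\eta(1+k)$ for all $k>0$, with probability tending to one. Rule (4) then gives $|k-\tau|\le\eta(1+k)+o_p(1)$. Since $\eta$ is arbitrary, (a) follows.

(b) Consider pairs as in the statement with $A(h,k)\le a_n$. All but $na_n^{1/2}$ of the fitted values are within $a_n^{1/4}$ of the truth, so (4) implies $k=\tau+o_p(1)$. After enlarging $\mathcal K$, we may assume $k\in\mathcal K$.

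Fix $h_0>0$. Uniformly in $i$ and $(h,k)\in[h_0,1]\times\mathcal K$, Hoeffding's inequality gives $\sum_jw_{ij}\psi_k(Y_j-m_i)=\Gamma(x_i,h,k)+o_p(1)$, where

$$\Gamma(x,h,k)=\frac1h\int_0^1K\Big(\frac{x-u}h\Big)\lambda_k\{m(u)-m(x)\}\,du.$$

By the estimating equation, that sum is at most $|\widehat m_i-m_i|$ in absolute value. Hence $A(h,k)\ge\int_0^1\Gamma^2dx-o_p(1)$. Since $m$ is not constant, some maximizer $x$ of $m$ is a limit of points that are not maximizers. At this point $\Gamma(x,h,k)<0$. By continuity and compactness, $\int_0^1\Gamma^2dx$ is bounded away from zero on $[h_0,1]\times\mathcal K$.

It follows that, with probability tending to one, all pairs under consideration have $h<h_0$. By a diagonal argument the same holds with $h_0$ replaced by some sequence $\eta_n\to0$, and we may take $\eta_n\ge1/\log n$.

Set $\bar h_n=\eta_n^{1/2}$, which satisfies C4. For each remaining pair, $h$ minimizes $T_{\rm sum}$ over $\mathcal H_n$. Theorem 3 and Lemma 2 then give $A(h,k)\ge c\eta_n^2$. But $h<\eta_n$ and Lemma 2 give $A(h,k)\le C(\eta_n^3+n^{-1/2})=o(\eta_n^2)$. So, with probability tending to one, no such pair exists. ∎
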